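\documentclass[oneside,11pt]{article}
\usepackage{geometry,amssymb,mathtools,amsthm}
\usepackage[capitalize,noabbrev]{cleveref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\numb}{\boldsymbol{r}}
\newcommand{\Act}{\boldsymbol{\Phi}}
\newcommand{\afix}{\mathrm{StblFix}}
\newcommand{\rank}{\mathrm{Rank}}
\newcommand{\silu}{\mathrm{SiLU}}
\newcommand{\spl}{\mathrm{sp}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bt}{\boldsymbol{t}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\hi}{\boldsymbol{h}}
\newcommand{\bW}{\boldsymbol{W}}
\newcommand{\bV}{\boldsymbol{V}}
\newcommand{\bI}{\boldsymbol{I}}
\newcommand{\bom}{\boldsymbol{\omega}}
\newcommand{\Jac}{\boldsymbol{J}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
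\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Poles and Fixed Points in Iterated Smooth Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hyperplane arrangements bound the number of stable fixed points of networks with piecewise linear (PWL) activation. Beise asked whether such bounds extend to smooth activations. We show that they fail for tanh, sigmoid, softplus and SiLU, already with one hidden layer and in every dimension. On the real line, $n$ neurons can have $(1/\pi-o(1))\,n\ln n$ stable fixed points, whereas every PWL activation allows only $O(n)$. In $\R^d$ the excess is a factor of order $(\ln n)^d$. With two hidden layers, a recent identity of Frijio leads to superpolynomially many stable fixed points. We also identify two settings in which the arrangement bounds do hold: rational activations, whose poles take the place of kinks, and tanh networks with tied weights, under a norm or margin condition.
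\end{abstract}

\section{Introduction}\label{sec:intro}

Building on Zaslavsky's count of regions \cite{zaslavsky}, Beise \cite{beise} bounded the number of stable fixed points of networks with piecewise linear (\textbf{PWL}) activation. For $L$ layers of width $n$ on $\R^d$, the bound has order $n^{dL}$. The extension to smooth activations was left open there. For tanh, the theory of fewnomials \cite{khovanskii} gives a bound that is exponential in the square of the number of neurons. Lezeau and Lotz \cite{lezeau} obtain bounds of order $n^d$ for related zero counts of one-hidden-layer sigmoid networks, provided that the inner weights lie in a fixed finite part of a lattice.

Our main result, \cref{th:main}, answers the question in the negative: in a layer of width $n$, a tanh neuron can do the work of a constant times $\ln n$ kinks. To our knowledge, this is the first superlinear lower bound on the number of real zeros of a sum of $n$ sigmoids. The proof is self-contained. It uses the poles of tanh, which also underlie Fefferman's work on identifiability \cite{fefferman}. The $n$ neurons determine one waveform, every pole repeats this waveform at its own scale, and the $m$-th repetition contributes about $n/m$ oscillations.

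Three further results complete the picture. With two hidden layers there is no polynomial bound at all (\cref{th:deep}); the main ingredient here is Frijio's counterexample \cite{frijio} to the real $\tau$-conjecture \cite{koiran}. If the activation is rational with $k$ poles and at most linear growth, the bound of \cite{beise} for $k$ kinks holds without change (\cref{th:rational}). Finally, the sharper bound of \cite{beise} for hard tanh with tied weights has a counterpart for tanh (\cref{th:tied}).

\section{Preliminaries}\label{sec:prelim}

Boldface letters stand for vectors and matrices, and $\Vert\cdot\Vert$ is the Euclidean or the spectral norm. Let $f:\R^d\to\R^d$ have Jacobian matrix $\Jac_f$. A fixed point $\bx^*$ of $f$ is \textbf{nondegenerate} if $\bI-\Jac_f(\bx^*)$ is invertible. It is \textbf{stable} if $\Vert\Jac_f(\bx^*)\Vert<1$, and \textbf{$\delta$-stable} if $\Vert\Jac_f(\bx^*)\Vert\le1-\delta$, where $0<\delta<1$. Stable fixed points are nondegenerate and attractive, and they form the set $\afix(f)$. In dimension one, a stable fixed point persists under perturbations that are small together with their first derivative near that point.

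A network with $L$ hidden layers of widths $n_1,\dots,n_L$ is a map
\begin{equation}\label{eq:deep}
f(\bx)=\bW_{L+1}\,(\hi_L\circ\dots\circ\hi_1)(\bx)+\bu_{L+1},\qquad \hi_\nu(\by)=\Act(\bW_\nu\by+\bu_\nu),
\end{equation}
from $\R^d$ to $\R^d$, where $\Act$ applies the activation $\phi$ to each component. We call the network \textbf{scalar} if $d=1$. For $L=1$ we write
\begin{equation}\label{eq:shallow}
f(\bx)=\bW\,\Act(\bV\bx+\bu)+\bz,\qquad \bV,\bW^T\in\R^{n\times d},
\end{equation}
and say that the weights are \textbf{tied} if $\bV=\bW^T$. Our object of study is
\[
S_\phi(d,n,L):=\sup\{\,\vert\afix(f)\vert : f \text{ as in (\ref{eq:deep})},\ n_1,\dots,n_L\le n\,\}.
\]
Besides tanh, we consider the sigmoid $\sigma(t)=1/(1+e^{-t})$, the softplus $\spl(t)=\ln(1+e^t)$, and $\silu(t)=t\sigma(t)$.

An arrangement in $\R^d$ that consists of $n$ classes of $k$ parallel hyperplanes has at most
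\begin{equation}\label{eq:r}
\numb_d(n,k)=\sum_{j=0}^d\binom nj k^j
\end{equation}
regions. This is the quantity in \cite[Proposition 3.2]{beise}, rewritten with Pascal's rule. For $n\ge d$ it satisfies
\begin{equation}\label{eq:rbound}
\numb_d(n,k)\le (ekn/d)^d .
\end{equation}
If $\phi$ is PWL with $k$ kinks, then \cite[Theorem 4.4]{beise} gives
\begin{equation}\label{eq:pwl}
\vert\afix(f)\vert\le\prod_{\nu=1}^L\numb_{d_\nu}(n_\nu,k),\qquad d_\nu:=\min_{j\le\nu}\rank(\bW_j).
\end{equation}
The affine output layer in (\ref{eq:deep}) does not affect this bound, as it creates no linear regions.

Finally, $g:\R\to\R$ has \textbf{$N$ sign changes} if there are points $x_0<\dots<x_N$ with $g(x_{i-1})g(x_i)<0$ for all $i$. If such a $g$ is a pointwise limit of a sequence of functions, then all but finitely many of them have $N$ sign changes as well.

\section{Activations with Finitely and Infinitely Many Poles}\label{sec:poles}

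If $\phi$ has $k$ complex poles, a first-layer neuron is singular on $k$ parallel hyperplanes in $\C^d$. These control the number of fixed points in the same way as the kinks of a PWL activation.

\begin{theorem}\label{th:rational}
Let $\phi=p/q$, where $p,q$ are real polynomials, $q$ has no real zeros, $\deg q=k>0$ and $\deg p\le k+1$. Then a network as in (\ref{eq:deep}) has at most $\prod_{\nu=1}^L\numb_{d_\nu}(n_\nu,k)$ nondegenerate fixed points. In particular, (\ref{eq:pwl}) holds.
\end{theorem}
\begin{proof}
See \cref{sec:proofs}.
\end{proof}

This covers the rational activations of type $(3,2)$ used in \cite{boulle}. A similar agreement between a count of complex solutions and a count of real regions is known for critical points of products of linear forms \cite{orlik}.

The function tanh has infinitely many poles, namely $\pm iy_m$ with $y_m:=(m+\frac12)\pi$ for $m\ge0$. To keep track of them, let
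\[
c_m(x):=\frac{y_m^2-x^2}{y_m^2+x^2}=\cos\theta_m(x),\qquad \theta_m(x):=2\arctan\frac{x}{y_m}.
\]
The classical partial fraction expansion $\tanh x=\sum_{m\ge0}2x/(x^2+y_m^2)$ then reads
\begin{equation}\label{eq:pf}
x\tanh x=\sum_{m\ge0}\bigl(1-c_m(x)\bigr).
\end{equation}

\begin{definition}\label{def:polesum}
The \textbf{pole sum} of a real polynomial $P$ with $P(1)=0$ is the even function
\[
G_P(x):=\sum_{m\ge0}P(c_m(x)).
\]
\end{definition}

The summands and their derivatives are $O(m^{-2})$, locally uniformly in $x$. Since $c_m$ depends only on $x/y_m$, all summands are dilates of one function. The next result says that $n$ neurons suffice to prescribe this function freely up to degree $n$.

\begin{proposition}\label{prop:realize}
Let $\deg P\le n$ and $P(1)=0$. On $x\ne0$, the function $G_P(x)/x$ is a pointwise limit of sums $\sum_{i=0}^{n-1}w_i\tanh(v_ix)$. For softplus and for SiLU, $G_P$ is a pointwise limit of scalar networks with one hidden layer of width $n+2$.
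\end{proposition}

A single summand of $G_P$ has at most $n$ positive zeros. With a sharply peaked $P$, many summands can be made to dominate in turn.

\begin{proposition}\label{prop:oscillate}
There are polynomials $P$ of degree $n$ with $P(1)=0$ such that $G_P$ has $(1/\pi-o(1))\,n\ln n$ sign changes on $(0,\infty)$, as $n\to\infty$.
\end{proposition}

Both propositions are proved in \cref{sec:proofs}.

\section{Stable Fixed Points beyond the Arrangement Bound}\label{sec:lower}

We turn sign changes into fixed points by adding the identity, as is done with a saw-tooth function in \cite[Theorem 4.5]{beise}.

\begin{lemma}\label{lem:signs}
Let $\phi$ be continuously differentiable and not constant. If a scalar network with $L$ hidden layers of width at most $s$ has $N$ sign changes, then $S_\phi(d,d(s+1),L)\ge(N/2)^d$ for all $d$.
\end{lemma}

The lemma is proved in \cref{sec:proofs}. We can now establish our main result.

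\begin{theorem}\label{th:main}
Let $\phi$ be tanh, sigmoid, softplus or SiLU. As $n/d\to\infty$, uniformly in $d$,
\[
S_\phi(d,n,1)\ \ge\ \left(\Bigl(\frac1\pi-o(1)\Bigr)\,\frac nd\,\ln\frac nd\right)^{d}.
\]
Consequently, there is no pair $d,k\in\N$ for which $S_\phi(d,n,1)\le\numb_d(n,k)$ holds for all $n$.
\end{theorem}
\begin{proof}
Let $s:=\lfloor n/d\rfloor-3$, and take $P$ of degree $s$ from \cref{prop:oscillate}. By symmetry, both $G_P(x)$ and $G_P(x)/x$ have $N=(2/\pi-o(1))\,s\ln s$ sign changes on $\R\setminus\{0\}$. By \cref{prop:realize} and $\tanh t=2\sigma(2t)-1$, there is a scalar network of width $s+2$ with $N$ sign changes for each of the four activations. \cref{lem:signs} gives the lower bound, and (\ref{eq:rbound}) gives the last assertion.
\end{proof}

The S-shape of tanh is not responsible for this growth. For $\phi=\arctan$ and $d=L=1$, the function $f'-1$ is rational with a nonzero numerator of degree at most $2n$. By Rolle's theorem there are then at most $2n+1=\numb_1(n,2)$ fixed points.

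The networks in \cref{th:main} come with no control of weights or margins. However, each individual arrangement bound already fails with bounded weights and a fixed margin.

\begin{proposition}\label{prop:robust}
For every $k\in\N$ there are $B,\delta>0$ with the following property. For all $d$ and all $n\ge Bd$, some tanh network (\ref{eq:shallow}), with all entries of $\bV$ and $\bW$ in $[-B,B]$, has more than $\numb_d(n,k)$ fixed points that are $\delta$-stable.
\end{proposition}

For two or more hidden layers the gap is much wider, and it depends only on the behaviour of $\phi$ at infinity.

\begin{definition}\label{def:tail}
A continuously differentiable activation $\phi$ has an \textbf{exponential tail} if $e^t$ is a locally uniform limit of functions $a\,\phi(bt+b')+a'$ with $a,a',b,b'\in\R$.
\end{definition}

For sigmoid, softplus and SiLU, one has $\phi(t-R)/\phi(-R)\to e^t$ as $R\to\infty$. Hence these activations and tanh have an exponential tail. So does GELU, for which $\phi(t/R-R)/\phi(-R)\to e^t$.

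\begin{theorem}\label{th:deep}
There are absolute constants $c,C>0$ such that, for every $\phi$ with an exponential tail, all $L\ge2$ and all $n\ge Cd$,
\[
S_\phi(d,n,L)\ \ge\ (n/d)^{\,c\,dL\,(\ln\ln(n/d))^{1/4}}.
\]
\end{theorem}

\cref{prop:robust} and \cref{th:deep} are proved in \cref{sec:proofs}.

\section{Networks with Tied Weights}\label{sec:tied}

Let $\bV=\bW^T$ in (\ref{eq:shallow}), and let $\bom_1,\dots,\bom_n$ be the columns of $\bW$. With $t_j(\bx):=\bom_j^T\bx+\bu^{(j)}$,
\begin{equation}\label{eq:jac}
\Jac_f(\bx)=\sum_{j=1}^n\phi'(t_j(\bx))\,\bom_j\bom_j^T .
\end{equation}
For increasing $\phi$ all summands are positive semidefinite, so the cancellation used in \cref{prop:realize} cannot occur. For hard tanh and $\Vert\bom_j\Vert\ge1$, there are at most $\numb_d(n,1)$ stable fixed points \cite[Theorem 5.1]{beise}. For tanh, the convexity of $\phi'$ in the tails replaces linearity on regions. Counting stable states by orthants goes back to work on Hopfield networks such as \cite{li}.

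\begin{theorem}\label{th:tied}
Let $f$ be as in (\ref{eq:shallow}), with tied weights and $\phi=\tanh$.
\begin{enumerate}
\item If $\Vert\bom_j\Vert^2\ge3/2$ for all $j$, then $\vert\afix(f)\vert\le\numb_d(n,1)$.
\item For arbitrary weights, $f$ has at most $\numb_d(n,\lceil\delta^{-1/2}\rceil+1)$ fixed points that are $\delta$-stable.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\bx\ne\by$ be fixed points and $\bv:=\by-\bx$. Let $\mu_j$ be the mean value of $\phi'\circ t_j$ on the segment from $\bx$ to $\by$, and let $\tau_j$ be the average of its values at the two endpoints. By (\ref{eq:jac}),
\[
\Vert\bv\Vert^2=\bv^T\bigl(f(\by)-f(\bx)\bigr)=\sum_{j}\mu_j(\bom_j^T\bv)^2,\qquad
\tfrac12\bv^T\bigl(\Jac_f(\bx)+\Jac_f(\by)\bigr)\bv=\sum_j\tau_j(\bom_j^T\bv)^2 .
\]
So if $\mu_j\le\lambda\tau_j$ for all $j$, then
\begin{equation}\label{eq:pair}
1\le\tfrac\lambda2\bigl(\Vert\Jac_f(\bx)\Vert+\Vert\Jac_f(\by)\Vert\bigr).
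\end{equation}
We have $\phi'''=(1-\phi^2)(6\phi^2-2)\ge-2$. Let $a:=\operatorname{artanh}(1/\sqrt3)<1$. Then $\phi'$ is convex on $(-\infty,-a]$ and on $[a,\infty)$, and $\phi'\ge2/3$ on $[-a,a]$.

In the first case, a stable fixed point satisfies $\phi'(t_j)\Vert\bom_j\Vert^2<1$ by (\ref{eq:jac}), and hence $\vert t_j\vert>a$ for all $j$. If two stable fixed points gave the same signs to all $t_j$, convexity would yield $\mu_j\le\tau_j$, contradicting (\ref{eq:pair}) with $\lambda=1$. They therefore lie in different regions of the arrangement of the hyperplanes $t_j=0$.

In the second case, divide $[-a,a]$ into $\lceil\delta^{-1/2}\rceil$ intervals of equal length $h\le2\sqrt\delta$. The $k=\lceil\delta^{-1/2}\rceil+1$ endpoints partition $\R$ into intervals, which we take to be closed on the left. Suppose that, for each $j$, the numbers $t_j(\bx)$ and $t_j(\by)$ lie in the same interval. If this interval is unbounded, then $\mu_j\le\tau_j$. Otherwise the error formula of the trapezoidal rule gives
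\[
\mu_j\le\tau_j+h^2/6\le\tau_j+2\delta/3\le(1+\delta)\tau_j .
\]
If both points were $\delta$-stable, (\ref{eq:pair}) would give $1\le1-\delta^2$. Hence distinct $\delta$-stable fixed points have distinct patterns of intervals, and they are finite in number. After lowering the $k$ endpoints slightly, they lie in distinct regions of an arrangement of at most $n$ classes of $k$ parallel hyperplanes. Now (\ref{eq:r}) applies.
\end{proof}

For $n=d$, the first bound equals $2^n$. It is attained by $\bW=2\bI$ and $\bu=\bz=0$.

\section{Comparison of the Bounds}\label{sec:compare}

To put the results on one scale, define the \textbf{effective number of kinks} $\kappa$ of a class of networks of width $n$ and depth $L$ on $\R^d$. It is the least $k\in\N$ such that no network in the class has more than $\numb_d(n,k)^L$ stable fixed points. The preceding sections and (\ref{eq:rbound}) give the following table.

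\begin{center}
\begin{tabular}{lll}
Activation & Networks & Effective number of kinks\\ \hline
PWL with $k$ kinks \cite{beise} & all & $\kappa\le k$\\
rational as in \cref{th:rational} & all & $\kappa\le k$\\
tanh & $L=1$, tied, $\Vert\bom_j\Vert^2\ge3/2$ & $\kappa=1$\\
tanh & $L=1$ & $\kappa\ge\bigl(\frac1{\pi e}-o(1)\bigr)\ln(n/d)$\\
tanh & $L\ge2$ & $\kappa\ge e^{-1}(n/d)^{c(\ln\ln(n/d))^{1/4}-1}$
\end{tabular}
\end{center}

The last two rows concern large $n/d$. They say nothing about narrow networks or about networks obtained by training.

\section{Conclusion}\label{sec:concl}

The arrangement bounds for PWL networks carry over to rational activations of at most linear growth and, under a norm or margin condition, to tanh with tied weights. For general tanh, sigmoid, softplus and SiLU networks they fail in every dimension. The gap is at least a power of the logarithm of the width with one hidden layer, and superpolynomial with two. We have not proved upper bounds that match \cref{th:main} or \cref{th:deep}. In particular, we leave open whether $S_{\tanh}(1,n,1)=O(n\ln n)$.

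\section{Auxiliary Results and Proofs}\label{sec:proofs}

We begin with the ingredients of \cref{th:main}. Differentiating with respect to a weight, as in the first proof, is a standard device in approximation theory \cite{pinkus}.

\begin{proof}(\cref{prop:realize})
A direct computation gives $x\,c_m'(x)=c_m(x)^2-1$. Define polynomials by
\[
P_0(c):=1-c,\qquad P_{j+1}(c):=(c^2-1)P_j'(c).
\]
Then $P_j(1)=0$ and $\deg P_j=j+1$. So $P_0,\dots,P_{n-1}$ form a basis of the polynomials of degree at most $n$ that vanish at $1$. Termwise differentiation shows that $xG_{P_j}'(x)=G_{P_{j+1}}(x)$. Let $\psi(x):=x\tanh x$, so that $G_{P_0}=\psi$ by (\ref{eq:pf}). It follows that
\begin{equation}\label{eq:diff}
G_{P_j}(x)=\frac{\partial^j}{\partial s^j}\psi(e^sx)\Big\vert_{s=0}
=\lim_{h\to0}h^{-j}\sum_{i=0}^j(-1)^{j-i}\binom ji\psi(e^{ih}x).
\end{equation}
Thus $G_P$ is a pointwise limit of linear combinations of the $n$ functions $\psi(e^{ih}x)$, $0\le i<n$. Division by $x$ proves the assertion for tanh.

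For SiLU, we use $\psi(t)=\silu(2t)-t$. For softplus, we use
\[
\psi(e^sx)=\frac{\partial}{\partial s}\ln\cosh(e^sx),\qquad \ln\cosh t=\spl(2t)-t-\ln2 .
\]
This raises the order of the differences in (\ref{eq:diff}) by one, so that $0\le i\le n$. In both cases the remaining linear term costs one more neuron, because $\phi(2x)-\phi(-2x)=2x$.
\end{proof}

\begin{proof}(\cref{prop:oscillate})
Let $T_j$ be the Chebyshev polynomial with $T_j(\cos\theta)=\cos j\theta$. For large $n$, set
\[
K:=\Bigl\lfloor\frac n{\ln^4n}\Bigr\rfloor,\qquad D:=K\lceil\ln n\rceil,\qquad p:=\lceil\ln^2n\rceil,\qquad M:=\Bigl\lfloor\frac K{\ln n}\Bigr\rfloor .
\]

\emph{Step 1: the polynomial.} The number $T_{2D}(i/K)=(-1)^D\cosh\bigl(2D\operatorname{arsinh}(1/K)\bigr)$ is real, and its absolute value tends to infinity. Define
\[
A(c):=\frac{1-T_{2D}(c)/T_{2D}(i/K)}{c^2+K^{-2}} .
\]
The numerator vanishes at $\pm i/K$, so $A$ is a real polynomial of degree $2D-2$. Since $\vert T_{2D}\vert\le1$ on $[-1,1]$,
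\begin{equation}\label{eq:A}
A(c)=\frac{1+o(1)}{c^2+K^{-2}}>0\qquad\text{uniformly for }c\in[-1,1].
\end{equation}
Let
\[
P(c):=(1-c)\,A(c)^p\,T_\ell(c),\qquad \ell:=n-1-p(2D-2)=n-O(n/\ln n).
\]
Then $\deg P=n$, $P(1)=0$, and
\begin{equation}\label{eq:G}
G_P(x)=\sum_{j\ge0}\bigl(1-c_j(x)\bigr)\,A(c_j(x))^p\,\cos\bigl(\ell\,\theta_j(x)\bigr).
\end{equation}

\emph{Step 2: near $y_m$, the $m$-th summand dominates.} Fix $\beta\in(0,\frac12)$ and consider the disjoint intervals
\[
I_m:=[\,y_m-\beta\pi,\ y_m+\beta\pi\,],\qquad \ln n\le m\le M .
\]
All estimates below are uniform in these $m$ and in $x\in I_m$. Note that $x\to\infty$ and $x/K\to0$. For $j\in\{m-1,m,m+1\}$,
\[
x\,\vert c_j(x)\vert=\vert y_j-x\vert\,\frac{x(y_j+x)}{y_j^2+x^2}=(1+o(1))\,\vert y_j-x\vert .
\]
Moreover, $c_j(x)$ increases with $j$, and $c_{m-1}(x)<0<c_{m+1}(x)$. Therefore
\[
x^2\bigl(c_m^2+K^{-2}\bigr)\le\beta^2\pi^2+o(1),\qquad
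x^2\bigl(c_j^2+K^{-2}\bigr)\ge(1-\beta)^2\pi^2-o(1)\quad\text{for all }j\ne m .
\]
Fix $\rho$ with $\beta^2/(1-\beta)^2<\rho<1$. For large $n$, (\ref{eq:A}) gives $A(c_j)\le\rho A(c_m)$ for all $j\ne m$. By (\ref{eq:pf}), the summands with $j\ne m$ in (\ref{eq:G}) have total absolute value at most
\[
\rho^pA(c_m)^p\sum_{j\ge0}(1-c_j)\le\rho^p\,x\,A(c_m)^p .
\]
Here $\rho^px\to0$, because $x\le n$ and $p\ge\ln^2n$. Since also $c_m\to0$, we arrive at
\begin{equation}\label{eq:dominant}
G_P(x)=A(c_m(x))^p\,\bigl(\cos(\ell\,\theta_m(x))+o(1)\bigr),\qquad x\in I_m .
\end{equation}

\emph{Step 3: counting.} On $I_m$, which has length $2\beta\pi$, we have
\[
\theta_m'(x)=\frac{2y_m}{x^2+y_m^2}=\frac{1+o(1)}{\pi m}.
\]
Hence $\ell\theta_m$ increases by $(2\beta+o(1))\,n/m$ along $I_m$. This tends to infinity, as $m\le M=o(n)$. By (\ref{eq:dominant}), the signs of $G_P$ alternate at the successive points of $I_m$ where $\ell\theta_m$ is a multiple of $\pi$. So $G_P$ has $(2\beta/\pi-o(1))\,n/m$ sign changes in $I_m$. Finally,
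\[
\sum_{\ln n\le m\le M}\frac1m=\ln n-O(\ln\ln n).
\]
In total there are $(2\beta/\pi-o(1))\,n\ln n$ sign changes. The polynomial $P$ does not depend on $\beta$, and $\beta<\frac12$ was arbitrary.
\end{proof}

\begin{proof}(\cref{lem:signs})
Let the network $g$ alternate in sign at $x_0<\dots<x_N$. Replacing $g$ by $-g$ if necessary, we assume $g(x_0)>0$. By Sard's theorem, we can subtract a small constant so that these signs are unchanged and all zeros of $g$ are simple. Then $g'<0$ at the first zero in each interval $(x_{2i},x_{2i+1})$. For small $\varepsilon>0$, these $\lceil N/2\rceil$ zeros are stable fixed points of $x+\varepsilon g(x)$.

Choose $t_0$ with $\phi'(t_0)\ne0$, and let
\begin{equation}\label{eq:id}
\iota_\eta(x):=\frac{\phi(t_0+\eta x)-\phi(t_0)}{\eta\,\phi'(t_0)} .
\end{equation}
As $\eta\to0$, the $L$-fold iterate $\iota_\eta^{\circ L}$ tends to the identity, locally uniformly and together with its derivative. For small $\eta$, the network $\iota_\eta^{\circ L}+\varepsilon g$ of width at most $s+1$ therefore has at least $N/2$ stable fixed points. Apply it to each of the $d$ coordinates. The resulting network has width at most $d(s+1)$ and a diagonal Jacobian matrix, so every $d$-tuple of these points is a stable fixed point.
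\end{proof}

\begin{proof}(\cref{prop:robust})
By \cref{th:main}, there is a scalar one-hidden-layer tanh network $f_0$, of some width $s$, with $N>2ek(s+1)$ stable fixed points in some interval $(-a,a)$. It approaches its limits $\lambda_\pm$ at $\pm\infty$ exponentially fast, and its derivative decays exponentially. For $R>0$ let
\[
h(x):=f_0(x)-\lambda_-+(R-\lambda_++\lambda_-)\,\frac{1+\tanh(x-R/2)}2 .
\]
This network has $s+1$ neurons, and its limits at $-\infty$ and $+\infty$ are $0$ and $R$. For $q\in\N$ put
\[
f_q(x):=\lambda_-+\sum_{i=0}^{q-1}h(x-iR).
\]
Let $0\le i<q$ and $\vert\xi\vert\le a$. Summing the exponential tails shows that $f_q(iR+\xi)-iR-f_0(\xi)$ and its derivative in $\xi$ are $O(Re^{-\gamma R})$ as $R\to\infty$. Both $\gamma>0$ and the implied constant depend only on $f_0$. We can thus fix $R$ and $\delta$, independently of $q$, so that $f_q$ has at least $qN$ fixed points that are $\delta$-stable.

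The inner and outer weights of $f_q$ are those of $h$. Let $B\ge s+1$ bound their absolute values. For $n\ge Bd$, take $q:=\lfloor n/(d(s+1))\rfloor\ge n/(2d(s+1))$ and apply $f_q$ to each coordinate. This gives at least $(qN)^d>(ekn/d)^d\ge\numb_d(n,k)$ fixed points that are $\delta$-stable.
\end{proof}

For \cref{th:deep} we use the following result. It is Corollary 5.2 of \cite{frijio}; the bound on $r$ is part of the construction in Section 5 of that paper.

\begin{theorem}[Frijio]\label{th:frijio}
For every sufficiently large $b\in\N$, there is a real polynomial of degree $2^b-1$ with $2^b-1$ distinct positive roots that can be written as
\[
\sum_{i=1}^{K}\prod_{j=1}^rQ_{ij}(X).
\]
Here each $Q_{ij}$ has at most $t$ monomials, $r\le\ln b$, and $\ln(Krt)=O\bigl(b/(\ln b)^{1/4}\bigr)$.
\end{theorem}

\begin{proof}(\cref{th:deep})
After the substitution $X=e^x$, the polynomial in \cref{th:frijio} has $N:=2^b-1$ sign changes on $\R$. It is the pointwise limit, as $\eta\to0$, of
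\[
\eta^{-r}\sum_{i=1}^K\prod_{j=1}^r\bigl(e^{\eta Q_{ij}(e^x)}-1\bigr)
=\eta^{-r}\sum_{i=1}^K\ \sum_{J\subset\{1,\dots,r\}}(-1)^{r-\vert J\vert}\exp\Bigl(\eta\sum_{j\in J}Q_{ij}(e^x)\Bigr).
\]
The right-hand side is a network with activation $\exp$ and two hidden layers, of widths at most $Krt$ and $K2^r$. Fix a small $\eta$, and replace $\exp$ in both layers by a sufficiently good approximation from \cref{def:tail}. The affine rescalings are absorbed into the weights and biases. We obtain a scalar $\phi$-network $g$ with two hidden layers and $N$ sign changes, whose width is at most $\exp\bigl(O(b/(\ln b)^{1/4})\bigr)$. For a small absolute constant $c'>0$ and large $n/d$, the choice
\[
b:=\bigl\lfloor c'\ln(n/d)\,(\ln\ln(n/d))^{1/4}\bigr\rfloor
\]
makes this width at most $\lfloor n/d\rfloor-1$.

We now iterate $g$, following \cite{bianchini,telgarsky}. Let $g$ alternate in sign at $x_0<\dots<x_N$. Scale its output so that $\vert g(x_i)\vert>\max(\vert x_0\vert,\vert x_N\vert)$ for all $i$. Suppose that a function $h$ alternates in sign at $N'+1$ points of $[x_0,x_N]$. By the intermediate value theorem, $g$ takes these $N'+1$ values, in increasing or in decreasing order, inside every interval $(x_{i-1},x_i)$. So $h\circ g$ has $NN'$ sign changes in $[x_0,x_N]$.

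By induction, $g^{\circ\lfloor L/2\rfloor}$ has $N^{\lfloor L/2\rfloor}$ sign changes. If $L$ is odd, we append the layer (\ref{eq:id}) with a small parameter, which preserves them. \cref{lem:signs} yields $S_\phi(d,n,L)\ge(N^{\lfloor L/2\rfloor}/2)^d$, and the assertion follows from the choice of $b$.
\end{proof}

The last proof rests on the linear-product root count \cite{morgan}, see also \cite[Section 8.4]{sommese}. A solution of a square polynomial system is \textbf{nonsingular} if the Jacobian matrix of the system is invertible there.

\begin{theorem}[Morgan, Sommese, Wampler]\label{th:msw}
For $i=1,\dots,N$, let $E_{i,1},\dots,E_{i,k_i}$ be linear spaces of affine functions on $\C^N$. Let $F_i$ be a linear combination of products $e_1\cdots e_{k_i}$ with $e_j\in E_{i,j}$. Then the system $F_1=\dots=F_N=0$ has at most as many nonsingular solutions as the system in which every $F_i$ is replaced by a single such product with generic factors.
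\end{theorem}

\begin{proof}(\cref{th:rational})
Write $\phi(t)=\alpha t+\tilde p(t)/q(t)$ with $\deg\tilde p\le k$. Introduce unknowns $\bx\in\C^d$ and $\by_\nu\in\C^{n_\nu}$ for $\nu=1,\dots,L$, and define affine functions of them by
\[
\bt_1:=\bW_1\bx+\bu_1,\qquad \bt_{\nu+1}:=\bW_{\nu+1}(\alpha\bt_\nu+\by_\nu)+\bu_{\nu+1}.
\]
Every fixed point of $f$ determines a solution of the square system
\begin{equation}\label{eq:system}
\bx-\bt_{L+1}=0,\qquad q\bigl(\bt_\nu^{(j)}\bigr)\,\by_\nu^{(j)}-\tilde p\bigl(\bt_\nu^{(j)}\bigr)=0\quad(\nu\le L,\ j\le n_\nu).
\end{equation}
The derivative of the second group of equations with respect to the $\by_\nu$ is triangular, with diagonal entries $q(\bt_\nu^{(j)})\ne0$. Its Schur complement in the full Jacobian matrix is $\bI-\Jac_f(\bx)$. Nondegenerate fixed points therefore give nonsingular solutions.

We apply \cref{th:msw} and keep the $d$ linear equations as they are. The equation of neuron $(\nu,j)$ is replaced by a product of $k+1$ factors: one from the span of $1$ and $\by_\nu^{(j)}$, and $k$ from the span of $1$ and $\bt_\nu^{(j)}$. At a nonsingular solution of the new system, exactly one factor of each product vanishes. These factors and the $d$ linear equations have linearly independent linear parts, so the choice of factors determines the solution.

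Fix such a choice, and let $J_\nu$ be the set of neurons in layer $\nu$ for which one of the $k$ factors of the second kind is chosen. By (\ref{eq:r}), it remains to show that $\vert J_\nu\vert\le d_\nu$.

Let $Z_\nu$ be the affine space of all $(\bx,\by_1,\dots,\by_\nu)$ on which the chosen factors of the first $\nu$ layers vanish, with $Z_0=\C^d$. Put $m_\nu:=\dim\bt_\nu(Z_{\nu-1})$. By independence, the functions $\bt_\nu^{(j)}$, $j\in J_\nu$, map $Z_{\nu-1}$ onto $\C^{\vert J_\nu\vert}$. Hence $\vert J_\nu\vert\le m_\nu$. On $Z_\nu$, the vector $\bt_\nu$ ranges over an affine space of dimension $m_\nu-\vert J_\nu\vert$, and $\by_\nu$ over one of dimension $\vert J_\nu\vert$. So $\alpha\bt_\nu+\by_\nu$ ranges over a space of dimension at most $m_\nu$, and
\[
m_{\nu+1}\le\min\{m_\nu,\rank(\bW_{\nu+1})\}.
\]
Since $m_1=\rank(\bW_1)$, we conclude that $\vert J_\nu\vert\le m_\nu\le d_\nu$.
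\end{proof}

\end{document}
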